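# Contracts with Information Acquisition and Discretion, via Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent may privately buy a signal, then chooses a contract from a menu and takes a hidden action, breaking ties in the principal's favor. Papireddygari and Waggoner showed how to pay for a *plan*, which names one action per signal. We ask what happens when the principal has only a *mandate*, a set of acceptable actions per signal. For any fixed bound $k\ge2$ on the number of outcomes, deciding whether a mandate can be elicited is polynomial-time equivalent to solving simple stochastic games. Two outcomes and three actions already encode every such game, while two actions can be handled in polynomial time. With any number of outcomes, the problem is in NP ∩ coNP. Finding the cheapest menu under limited liability is NP-hard with two outcomes. With three, it is NP-hard to approximate within $2^{\ell^{1-\epsilon}}$ on inputs of length $\ell$, for any fixed $\epsilon>0$.

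## 1 Introduction

An expert is often hired both to investigate a situation and to act on the findings, with neither step visible to the employer. Papireddygari and Waggoner (2022), henceforth PW, model this as *Contracts with Information Acquisition*. They represent a menu of contracts as a proper scoring rule. They then find, by linear programming, the cheapest menu that induces a prescribed action after each signal.

Employers seldom have so precise a prescription. This paper studies a principal who leaves the agent some discretion:

1. The principal lists the acceptable actions for each possible signal. We call these lists a *mandate*.
2. She posts a menu of contracts.
3. The agent decides in private whether to buy the signal.
4. He signs a contract and takes a hidden, costly action.
5. An outcome is observed, and the contract pays accordingly.

Can the principal make the agent buy the signal and stay within the mandate, and at what price?

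The question adds nothing to either of PW's special cases. Without hidden actions there is nothing to mandate, and without a signal the principal can test the acceptable actions one by one. When both are present, a mandate can contain exponentially many plans, and a contract intended for one signal can tempt the agent after another.

**Examples.** A health insurer wants a physician to examine each patient and then use any of the treatments recommended for the diagnosis. A pension fund wants its manager to study the market and then follow any strategy that suits the conditions. In both cases, pay can depend only on the final result.

**Limited liability.** Payments must be nonnegative. This does not affect whether a mandate can be elicited, because a constant can be added to every contract. It matters a great deal for the price.

### 1.1 Our results

As in PW, ties are broken in the principal's favor. Contracts are deterministic, except in Proposition 2.

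**The largest menu.** If two menus keep the agent within a mandate, so does their union. Hence, among the limited liability menus that do so and offer an uninformed agent at most $r$, there is a largest one whenever there is any (Section 3). For a single elicitable plan, one of these largest menus is optimal once the cost of information reaches a threshold. This extends PW's pointed polyhedral cone to settings with hidden actions.

**Elicitability.** Our main result (Section 4) characterizes the elicitable mandates by a zero-sum stochastic game played on the signals. The game has polynomial size when the number of outcomes is bounded. Conversely, every simple stochastic game can be encoded with two outcomes and three actions. So with boundedly many outcomes the two problems are polynomial-time equivalent. In general, elicitability is in NP ∩ coNP.

Two variants avoid the game. With two actions, linear programming suffices. If lotteries over contracts and a small chance of failure are allowed, then under a nondegeneracy condition each signal can be checked separately.

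**The minimum payment.** With three actions and free information, the minimum payment is NP-hard to compute for two outcomes, and NP-hard to approximate within $2^{\ell^{1-\epsilon}}$ for three (Section 5). This holds even for mandates known to be elicitable.

### 1.2 Related work

**Contract theory.** The closest work is PW, whose model and linear program we use. They give a signal-by-signal necessary condition for a plan to be elicitable. Characterizations of implementability for a single rule go back to Rochet (1987), and Alon et al. (2021) give one for contracts with private costs.

With free information, our agent is a privately informed agent with hidden actions. For such agents, Guruganesh et al. (2021) show that maximizing the principal's profit over menus is APX-hard. Castiglioni et al. (2022) rule out every constant factor with four outcomes. They also give efficient algorithms for two outcomes and for randomized menus. We have not found earlier work on eliciting a mandate, or linking contract menus to the complexity of stochastic games.

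**Games and inequalities.** Simple stochastic games are due to Condon (1992). The correspondence between mean-payoff games and monotone systems of inequalities, which we use in Lemma 3, is well established (Akian et al., 2012; Allamigeon et al., 2018). The three kinds of inequality in Section 4.3 are essentially those of Bodirsky and Mamino (2018). Crowell and Tran (2016) apply the related tropical geometry to mechanisms without hidden actions. Our contribution is to find the game in the contract problem, and to show that a convex function of one variable can simulate any simple stochastic game.

## 2 Preliminaries

**Variable definitions.** The sets of signals $\Sigma$, actions $A$ and outcomes $\Omega$ are finite. The signal $S$ has a full-support prior $q$ and costs $\kappa\ge0$. Action $a$ costs $c_a\ge0$ and, when $S=\sigma$, produces the outcome distribution $p_{a,\sigma}\in\Delta_\Omega$. A dummy signal $\bot$ stands for remaining uninformed, with $p_{a,\bot}=\mathbb E\,p_{a,S}$. We write $\bar\Sigma=\Sigma\cup\{\bot\}$. All data are rational and written in binary, and $\ell$ is the input length.

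A *contract* is a vector $t\in\mathbb R^\Omega$, and a *menu* is a nonempty compact set $T$ of contracts. It has *limited liability* if $t\ge0$ for all $t\in T$. Following PW, we also refer to a menu by its convex function $G(p)=\max_{t\in T}t\cdot p$. Before information costs, the agent's utility after $\tau\in\bar\Sigma$ is
$$u_\tau(G)=\max_{a\in A}\,\big[G(p_{a,\tau})-c_a\big].$$

**Definition 1 (Mandate, complies, elicits).** A *mandate* $F$ assigns a nonempty set $F(\sigma)\subseteq A$ to each $\sigma\in\Sigma$. A *plan in $F$* is a function $f$ with $f(\sigma)\in F(\sigma)$. A menu *complies* with $F$ if, for some plan $f$ in $F$, each $f(\sigma)$ attains the maximum defining $u_\sigma(G)$. It *elicits* $F$ if, in addition,
$$\mathbb E\,u_S(G)-\kappa\ \ge\ \max\{u_\bot(G),0\}.$$
The left side is the agent's *rent*. The mandate is *elicitable* if a limited liability menu elicits it.

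**The minimum payment problem.** We write $\mathrm{OPT}(F)$ for the least value of $\mathbb E\,G(p_{f(S),S})$ over limited liability menus that elicit $F$ and plans $f$ as in Definition 1. When every $F(\sigma)$ is a singleton, this is PW's general problem.

**Example 1.** A project succeeds or fails, and we identify a distribution with its probability of success. Let $\kappa=0$, and let actions $0,1,2$ cost $0,1,2$. They succeed with probabilities $(0.4,0.5,0.5)$ after $\sigma$ and $(0.6,0.8,0.9)$ after $\tau$.

Take $F(\sigma)=\{1\}$ and $F(\tau)=\{0\}$. Each requirement can be met alone. But $G(0.5)-G(0.4)\ge1$ forces $G(0.8)-G(0.6)\ge2$ by convexity, so $F$ is not elicitable. If $F(\tau)$ is widened to $\{0,2\}$, then paying $10$ for success works.

**Useful facts.** We will use three observations.

(F1) Adding a large constant to all payments secures limited liability and nonnegative rent. So $F$ is elicitable if and only if some complying menu has $\mathbb E\,u_S(G)-u_\bot(G)\ge\kappa$.

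(F2) Convexity gives $u_\bot(G)\le\mathbb E\,u_S(G)$. So when $\kappa=0$, a complying menu is enough.

(F3) Unchosen contracts can be discarded, as in PW's Section 5.2. For a plan $f$ and a number $r$, consider contracts $(t_\sigma)_{\sigma\in\Sigma}$ satisfying
$$t_\sigma\cdot p_{f(\sigma),\sigma}-c_{f(\sigma)}\ \ge\ t_\tau\cdot p_{a,\sigma}-c_a\qquad\forall\sigma,\tau\in\Sigma,\ a\in A,\tag{1}$$
$$t_\sigma\cdot p_{a,\bot}-c_a\ \le\ r\qquad\forall\sigma\in\Sigma,\ a\in A.\tag{2}$$
As $f$ ranges over the plans in $F$, the left sides of (1) give exactly the vectors $(u_\sigma(G))_{\sigma\in\Sigma}$ of complying menus with $u_\bot(G)\le r$. For limited liability, add the constraints $t_\sigma\ge0$.

### 2.1 Complying menus are closed under union

**Lemma 1.** *If $T$ and $T'$ comply with $F$, then so does $T\cup T'$. Its utility after each $\tau\in\bar\Sigma$ is the larger of their two utilities.*

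*Proof.* The claim about utilities is immediate. Fix $\sigma\in\Sigma$, and take the menu that offers more after $\sigma$. It contains a contract that attains this utility with an acceptable action. That choice is optimal in the union. ∎

The two menus may induce different plans, and their union may induce a third. This is what allows us to avoid searching over plans.

## 3 The Largest Menu

In this section we discard outcomes that have probability zero under every $p_{a,\sigma}$. Call a menu *$r$-admissible* if it has limited liability, complies with $F$, and has $u_\bot(G)\le r$. When one exists, let $u^r_\sigma$ be the supremum of $u_\sigma(G)$ over these menus. Put $u^r_\bot=r$ and $\Phi(r)=\mathbb E\,u^r_S-r$.

**Theorem 1.** *(a) If an $r$-admissible menu exists, then the polytope*
$$T_r=\{t\ge0:\ t\cdot p_{a,\tau}\le c_a+u^r_\tau\quad\forall a\in A,\ \tau\in\bar\Sigma\}$$
*is $r$-admissible and contains every $r$-admissible menu.*

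*(b) Suppose $F$ consists of one elicitable plan $f$. Let $r_0$ be the least $r\ge0$ for which an $r$-admissible menu exists. If $\kappa\ge\Phi(r_0)$, then there is a least $r\ge r_0$ with $\Phi(r)=\kappa$. For this $r$ the menu $T_r$ is optimal, and $\mathrm{OPT}(F)=r+\kappa+\mathbb E\,c_{f(S)}$.*

*Proof.* (a) The nonnegative contracts satisfying (2) form a compact set, and there are finitely many plans. By (F3), each supremum $u^r_\sigma$ is therefore attained. By Lemma 1, a single $r$-admissible menu $T'$ attains them all.

Every $r$-admissible menu, including $T'$, lies in $T_r$ by the definition of $u^r$. Also, $T_r$ offers at most $u^r_\tau$ after each $\tau$. So the agent's acceptable choices from $T'$ remain optimal in $T_r$, and $T_r$ is $r$-admissible.

(b) By (a) and (F3), $\Phi(r)+r$ is the value of a linear program with $r$ on the right-hand side. Hence $\Phi$ is continuous on its domain, which is a closed half-line.

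Suppose a limited liability menu elicits $f$ with rent $r'$. Then $r'\ge0$ and the menu is $r'$-admissible, so $r'\ge r_0$ and $\Phi(r')\ge\kappa$. Such a menu exists, so there is a least $r\ge r_0$ with $\Phi(r)\ge\kappa$, and every such menu has rent at least $r$.

Since $\Phi(r_0)\le\kappa$, continuity gives $\Phi(r)=\kappa$. Thus $T_r$ elicits $f$ with rent exactly $r$. The expected payment is always the rent plus $\kappa+\mathbb E\,c_{f(S)}$. ∎

**Remark 1.** Suppose there is a single, costless action, and let $p_0$ be the prior on outcomes. Then $r_0=\Phi(r_0)=0$ and $T_r=\{t\ge0:t\cdot p_0\le r\}$. Its convex function is $r\max_\omega p(\omega)/p_0(\omega)$, which is PW's cone. Part of the cone's "low detail" property survives in general: $T_r$ depends on $q$ only through the points $p_{a,\bot}$, and $\kappa$ enters only through the choice of $r$.

## 4 Elicitability

By (F1), we can ignore limited liability when deciding elicitability.

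### 4.1 The stacked cost curve and the game

Given $u\in\mathbb R^{\bar\Sigma}$, raise all the action costs of signal $\tau$ by $u_\tau$, and then convexify all the signals together.

**Definition 2 (Stacked cost curve).** Let $\Lambda(p)$ be the polytope of distributions $\lambda$ on $A\times\bar\Sigma$ with $\mathbb E_{(b,\tau)\sim\lambda}\,p_{b,\tau}=p$. When it is nonempty, put
$$C_u(p)=\min_{\lambda\in\Lambda(p)}\ \mathbb E_{(b,\tau)\sim\lambda}[c_b+u_\tau].$$
For $\sigma\in\Sigma$, put $B_\sigma(u)=\max_{a\in F(\sigma)}[C_u(p_{a,\sigma})-c_a]$. Finally, let
$$U=\{u\in\mathbb R^{\bar\Sigma}:\ u_\bot=0,\ \ u_\sigma\le B_\sigma(u)\ \ \forall\sigma\in\Sigma\}.$$

Geometrically, $u\in U$ says that every signal has an acceptable action on the stacked curve.

**Definition 3 (Imitation game).** Fix $\sigma_0\in\bar\Sigma$ and $\theta\in\mathbb Q$. The game $\Gamma(\sigma_0,\theta)$ has states $\bar\Sigma$. A round at $\sigma\in\Sigma$ has three steps.

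1. Max picks an acceptable action $a\in F(\sigma)$.
2. Min picks a vertex $\lambda$ of $\Lambda(p_{a,\sigma})$.
3. Nature draws $(b,\tau)\sim\lambda$. Max receives $c_b-c_a$, and play moves to $\tau$.

In a round at $\bot$, Max receives $-\theta$ and play moves to $\sigma_0$. Max maximizes, and Min minimizes, the expected long-run average reward.

In words, Min reproduces the outcome distribution of Max's action by a mixture of actions and signals. Max loses if Min can keep doing so at a lower average cost.

We use two standard facts about finite turn-based stochastic games with average rewards. First, they have a value vector $\chi$, and both players have optimal positional strategies (Liggett and Lippman, 1969). Second, let $B(u)$ be the value of playing one round with terminal rewards $u$. Then $B^k(u)/k\to\chi$ for every $u$, and some $v$ satisfies $B(v+s\chi)=v+(s+1)\chi$ for all $s\ge0$ (Kohlberg, 1980; see Allamigeon et al., 2018).

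A *simple stochastic game* is played on a graph with a winning sink, a losing sink, and max, min and fair-coin vertices of out-degree two. The value of a vertex is the probability of reaching the winning sink under optimal play. One may assume the game is *stopping*, meaning that a sink is reached almost surely under all strategies (Condon, 1992). The problem SSG asks whether a given vertex of a stopping game has value at least a given rational in $[0,1]$. Solving turn-based stochastic games with average rewards and binary-encoded data is polynomial-time Turing equivalent to SSG (Andersson and Miltersen, 2009).

### 4.2 Results

**Theorem 2.** *Consider the problem of deciding whether a mandate is elicitable.*

*(a) For each fixed $k$, the problem with $|\Omega|\le k$ is solvable in polynomial time with an oracle for SSG.*

*(b) SSG reduces in polynomial time to the problem with two outcomes, three actions, and any prescribed $\kappa\ge0$.*

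*(c) With no restriction on $|\Omega|$, the problem is in NP ∩ coNP.*

We prove (a) and (c) by passing from menus to $U$, and from $U$ to the game. Part (b) is proved in Section 4.3.

**Lemma 2.** *A vector $u$ with $u_\bot=0$ lies in $U$ if and only if some complying menu has $u_\bot(G)\le0$ and $u_\sigma(G)=u_\sigma$ for all $\sigma\in\Sigma$.*

*Proof.* Given such a menu, $G(p_{b,\tau})\le c_b+u_\tau$ for all $(b,\tau)$. By convexity, $G\le C_u$. Compliance gives an $a\in F(\sigma)$ with $u_\sigma=G(p_{a,\sigma})-c_a\le B_\sigma(u)$.

Conversely, let $u\in U$. Every $p_{b,\tau}$ sums to one, so the normalization of $\lambda$ follows from the other constraints defining $\Lambda(p)$. Linear programming duality then gives
$$C_u(p)=\max\{t\cdot p:\ t\cdot p_{b,\tau}\le c_b+u_\tau\ \ \forall b,\tau\}.$$
For each $\sigma$, take an $a\in F(\sigma)$ attaining $B_\sigma(u)$ and a maximizer $t_\sigma$ at $p_{a,\sigma}$. The menu $\{t_\sigma\}$ offers at most $u_\tau$ after each $\tau$. After $\sigma$, it offers at least $u_\sigma$ with the acceptable action $a$. ∎

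**Lemma 3.** *Some $u\in U$ has $u_{\sigma_0}\ge\theta$ if and only if every state of $\Gamma(\sigma_0,\theta)$ has nonnegative value.*

*Proof.* The one-round operator $B$ has coordinates $B_\sigma$ for $\sigma\in\Sigma$, and $B_\bot(u)=u_{\sigma_0}-\theta$. It is monotone and commutes with adding a constant to all coordinates. So the desired vector exists exactly when $u\le B(u)$ has a solution.

If $u\le B(u)$, then $u\le B^k(u)$ for every $k$, and so $\chi\ge0$. If $\chi\ge0$, then Kohlberg's vector satisfies $B(v)=v+\chi\ge v$. ∎

*Proof of Theorem 2(a) and (c).* When $U\ne\emptyset$, let $\bar u_\sigma=\sup_{u\in U}u_\sigma$, which may be $+\infty$. We claim that
$$F\text{ is elicitable}\iff U\ne\emptyset\ \text{ and }\ \mathbb E\,\bar u_S\ge\kappa.\tag{3}$$
By (F1) and Lemma 2, $F$ is elicitable exactly when some $u\in U$ has $\mathbb E\,u_S\ge\kappa$. This gives the forward direction.

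For the reverse direction, $U$ is closed under coordinatewise maxima by Lemmas 1 and 2. By (F3), a finite $\bar u_\sigma$ is the optimum of the linear program of some plan, so it is attained. If all are finite, then $\bar u\in U$. If one is infinite, take the maximum of a fixed member of $U$ and a member that is large enough in that coordinate. This proves (3).

Call the question in Lemma 3 a *query*. The query $(\bot,0)$ tests whether $U$ is nonempty. A finite $\bar u_\sigma$ is the value of a polynomial-size linear program, so its numerator and denominator are at most $2^{\mathrm{poly}(\ell)}$ in absolute value. One query above this bound detects an infinite value. Otherwise, bisection and rational reconstruction find $\bar u_\sigma$ exactly. So polynomially many queries decide (3).

(a) A vertex of $\Lambda(p)$ is a basic feasible solution, and has at most $|\Omega|$ nonzero entries. Hence each game can be written down in time $\ell^{O(|\Omega|)}$ and solved with the oracle.

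(c) A positive answer to a query is certified by a plan, which is checked by linear programming using (F3). A negative answer is certified by an optimal positional strategy of Min. This consists of one vertex $\lambda$, of polynomial bit length, for each pair $(a,\sigma)$. Fixing it leaves a polynomial-size Markov decision process, and one checks in polynomial time that some state has negative value. So queries are in NP ∩ coNP, and this class is closed under polynomial-time Turing reductions. ∎

Any algorithm for the games now applies to mandates. For example, a preprint of OpenAI (2026) computes the vertices of nonnegative value in a turn-based stochastic mean-payoff game, with binary-encoded integer rewards and rational probabilities. It takes time $2^{O(\log^2L)}$ on inputs of length $L$. Only the following corollary depends on that result.

**Corollary 1.** *In time $2^{O(|\Omega|^2\log^2\ell)}$ one can decide whether a mandate is elicitable and, if it is, find a limited liability menu that elicits it.*

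*Proof.* Scale the rewards to integers, pad the round at $\bot$ to three moves, and answer the queries with that algorithm. To find a menu, shrink the sets $F(\sigma)$ to singletons one at a time, keeping the mandate elicitable. Then solve PW's linear program for the remaining plan. ∎

### 4.3 Encoding a game in a scoring rule

A *system* is a finite set of inequalities in real variables $x_1,\dots,x_n$, each of one of the forms
$$x\le\max\{y,z\}\ \ \text{(max)},\qquad x\le\tfrac12(y+z)\ \ \text{(average)},\qquad x\le y+\gamma\ \ \text{(shift)},$$
where $\gamma$ is rational and $|\gamma|\le1/3$. A solution is *small* if it lies in $[0,1/3]^n$.

**Lemma 4.** *From a system one can build, in polynomial time, a mandate with two outcomes and three actions such that (a) every complying menu gives a solution, and (b) every small solution gives a complying menu.*

With two outcomes, $G$ is a convex function on $[0,1]$. We force it to be U-shaped, and store the variables as small displacements of its graph. The left branch holds the rows of a grid, and the right branch holds the columns. This lets three action costs connect any column to any row.

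*Proof.* **Columns.** Form a list $v_1,\dots,v_N$ of variables by concatenating one block per inequality. The block is $(y,z)$ for a max, $(y,x,z)$ for an average, and $(y,x,y)$ for a shift. Further variables may be appended, which we will do in Section 5. The three actions cost $0$, $1$ and $N$, and we name them by their costs.

**Points.** Let $H=(n+1)N$. We choose points
$$0<L_H<\dots<L_1<R_1<\dots<R_H<1.$$
The three central gaps, from $L_2$ to $R_2$, have a common length $d$. Moving further left, each gap is half the previous one. On the right, $R_{h+1}-R_h=\rho_h(R_h-R_{h-1})$ for $2\le h<H$, where
$$\rho_h=\begin{cases}1&\text{if }h\le N\text{ is the middle position of an average block},\\[2pt] \dfrac{1-\gamma}{1+\gamma}&\text{if }h\le N\text{ is the middle position of a shift block with constant }\gamma,\\[6pt] 1/2&\text{otherwise.}\end{cases}$$
Take $R_1=1/2$ and $d$ small enough that all points fit. Polynomially many bits suffice.

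We say that $L_h$ and $R_h$ have *height* $h$. For $1\le i\le N$ and $0\le j\le n$, write $L(i,j)$ and $R(i,j)$ for the points of height $jN+i$. The *offset* of a point $X$ of height $h$ is $G(X)-h$.

**Signals.** Let $X$ and $Y$ have heights $h$ and $h+c$, where $c\in\{1,N\}$. A *wire* between them consists of two signals. After either one, action $c$ leads to $Y$ and the other two actions lead to $X$. The acceptable set is $\{0\}$ for one signal and $\{c\}$ for the other. A menu complies on both exactly when $G(X)=G(Y)-c$, that is, when the two offsets agree. We place wires between

- $L(i,j)$ and $L(i+1,j)$, for $i<N$ and $j\ge1$;
- $R(i,j-1)$ and $R(i,j)$, for $j\ge1$;
- $R(i,j-1)$ and $L(i,j)$, whenever $v_i$ is the variable $x_j$.

For each inequality $x_j\le\max\{y,z\}$, with its block at positions $i$ and $i+1$, we add one more signal. Actions $0,1,N$ lead to $R(i,j-1)$, $R(i+1,j-1)$ and $L(i,j)$ respectively. The acceptable set is $\{0,1\}$.

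**(a)** Let $G$ comply. For $j\ge1$, the wires give all points $L(\cdot,j)$ a common offset, which we take as the value of $x_j$. They also give all points $R(i,\cdot)$ the offset $v_i$.

After the signal for $x_j\le\max\{y,z\}$, the three actions have utilities $h+y$, $h+z$ and $h+x_j$, where $h=(j-1)N+i$. So compliance there is equivalent to that inequality.

Let $o_h$ be the offset of $R_h$. Convexity of $G$ on $R_{h-1},R_h,R_{h+1}$ says that
$$\rho_h\,(1+o_h-o_{h-1})\ \le\ 1+o_{h+1}-o_h.\tag{4}$$
At the middle of an average block, (4) is $2x\le y+z$. At the middle of a shift block, it is $(1-\gamma)(1+x-y)\le(1+\gamma)(1+y-x)$, which simplifies to $x-y\le\gamma$. So we have a solution.

**(b)** Given a small solution, assign the offsets as in (a), with offset zero at the points $L(\cdot,0)$. Interpolate linearly, and extend the two end pieces to $[0,1]$.

We check convexity. Along either branch, the function rises by between $2/3$ and $4/3$ from each point to the next one outward. So wherever the gap shrinks by at least half, the slope does not decrease in magnitude. At the other points of the right branch, (4) holds because we started from a solution. The central piece has slope at most $1/(3d)$ in magnitude. Its left and right neighbors have slopes at most $-2/(3d)$ and at least $2/(3d)$.

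The function is therefore convex, and its affine pieces form a menu. That menu complies by the equivalences above. ∎

*Proof of Theorem 2(b).* We are given a stopping game, a vertex $s$ and $\theta\in[0,1]$. Introduce a variable $x_w$ for each vertex $w$. At a max or coin vertex, bound $x_w$ above by the maximum or the average of its successors. At a min vertex, bound it by each successor, using shifts with $\gamma=0$. Add
$$x_{\rm win}\le x_{\rm lose}+\tfrac13,\qquad x_{\rm lose}\le x_s-\tfrac\theta3.$$
If $s$ has value at least $\theta$, then one third of the value vector is a small solution.

Conversely, let $x$ be any solution and put $y_w=3(x_w-x_{\rm lose})$. Then $y\le\Psi(y)$, where $\Psi$ applies the max, min or average at each vertex and resets the sinks to $1$ and $0$. The map $\Psi$ is monotone, and its iterates converge to the value vector because the game is stopping. So the value of $s$ is at least $y_s\ge\theta$.

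By Lemma 4, a complying menu exists exactly when $s$ has value at least $\theta$. It remains to handle $\kappa$. Add a signal after which every action is acceptable and leads to the point $1$, and let $q$ be uniform. All other points, including the $p_{a,\bot}$, are less than $1$. A steep final piece therefore raises $G(1)$ as much as we like without changing $G$ at those points. By (F1), the mandate is elicitable exactly when a complying menu exists. ∎

### 4.4 Two easier cases

The construction used three actions, and with two the game can be avoided.

**Proposition 1.** *If every $F(\sigma)$ is a singleton or all of $A$, then elicitability is decidable in polynomial time, for any number of outcomes. In particular, this holds when $|A|=2$.*

*Proof.* It suffices to answer a query $(\sigma_0,\theta)$. Let $\Sigma'$ contain the signals whose sets are singletons, together with $\sigma_0$ if $\sigma_0\ne\bot$. Every menu complies on the other signals. So in (F3), with $r=0$, we need contracts and constraints only for $\Sigma'$. There are at most $|A|$ plans on $\Sigma'$. By Lemma 2, one linear program for each answers the query. ∎

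Next suppose the menu lists *lotteries* over contracts. The agent chooses a lottery, sees the contract drawn, and then acts. Call $a$ *locally elicitable at $\sigma$* if some single contract makes it optimal after $\sigma$. This is PW's necessary condition: $(p_{a,\sigma},c_a)$ lies on the convexified cost curve of signal $\sigma$.

**Proposition 2.** *Suppose $|\Sigma|\ge2$ and the polytopes $\mathrm{convhull}\{p_{a,\sigma}:a\in A\}$, for $\sigma\in\Sigma$, are pairwise distinct. For any $\kappa\ge0$ and $\epsilon\in(0,1)$, the following are equivalent.*

*(i) Some limited liability menu of lotteries makes the agent participate, acquire the signal, and act in $F(\sigma)$ with probability at least $1-\epsilon$ after each $\sigma$.*

*(ii) Each $F(\sigma)$ contains an action that is locally elicitable at $\sigma$.*

The proof applies the quadratic scoring rule through rare, large payments. Such payments are also used by Chen et al. (2014) and Castiglioni et al. (2022).

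*Proof.* An action taken with positive probability is optimal for some drawn contract, so (i) implies (ii).

Assume (ii), and let $t_\sigma\ge0$ make an acceptable action optimal after $\sigma$. For contracts $e_1,\dots,e_k$ and $\tau\in\bar\Sigma$, put $y_\tau(i)=\max_ae_i\cdot p_{a,\tau}$. Distinct polytopes have distinct support functions, so we can choose the $e_i$ to make the vectors $y_\sigma$, for $\sigma\in\Sigma$, distinct. After adding constants, all $e_i\ge0$.

Lottery $\sigma$ gives $t_\sigma$ with probability $1-\epsilon$. For each $i$, it gives $(kK/\epsilon)\,y_\sigma(i)\,e_i$ with probability $\epsilon/k$. It always adds the constant $K(C-\|y_\sigma\|^2/2)$, where $C=\max_\sigma\|y_\sigma\|^2$. As $K\to\infty$, this lottery's utility after $\tau\in\bar\Sigma$ is
$$K\big(C+\tfrac12\|y_\tau\|^2-\tfrac12\|y_\tau-y_\sigma\|^2\big)+O(1).$$
For large $K$, an informed agent therefore picks the lottery of his own signal. Moreover $0\le y_\bot\le\mathbb E\,y_S$, so $\|y_\bot\|^2\le\|\mathbb E\,y_S\|^2<\mathbb E\|y_S\|^2$. Both his utility and his gain from the signal tend to infinity, which gives (i). ∎

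## 5 The Minimum Payment Problem

Taking unions preserves compliance, but it raises the agent's utility. It is therefore of little help in finding the cheapest plan in a mandate.

**Theorem 3.** *Consider elicitable mandates with three actions and $\kappa=0$.*

*(a) With two outcomes, computing $\mathrm{OPT}(F)$ is NP-hard.*

*(b) With three outcomes, for every fixed $\epsilon>0$, approximating $\mathrm{OPT}(F)$ within a factor $2^{\ell^{1-\epsilon}}$ is NP-hard.*

If a menu pays nothing on some outcome, then $G$ is linear along every ray from that corner of the simplex. We make this linearity hard to reconcile with the mandate. The following lemma is a tool, for which we claim no novelty. It combines the tent map with the familiar device, from monotone circuits, of carrying a quantity together with its negation.

**Lemma 5.** *From a 3CNF formula with $m$ variables one can build, in polynomial time, a system with distinguished variables $P,M,Z$ and the following properties, where $\eta=2^{-m}/3$.*

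*(i) If the formula is satisfiable, some small solution has $P+M=2Z$.*

*(ii) If it is unsatisfiable, every solution has $P+M-2Z\ge\eta$.*

*(iii) In either case, some small solution has $P+M\ge2Z$.*

*Proof.* We first work in $[-1,1]$ and rescale at the end. Put $P_0=P$ and $M_0=M$. For $1\le k<m$, require
$$P_k\le\max\{P_{k-1},M_{k-1}\}-2^{-k},\qquad M_k\le\min\{P_{k-1},M_{k-1}\}+2^{-k}.$$
Represent the $k$th Boolean variable by $P_{k-1}$ and its negation by $M_{k-1}$. For each clause, require the largest of its three representatives to be at least $Z+2^{-m}$. With auxiliary variables for the maxima, all of these become max and shift inequalities.

(i) Encode a satisfying assignment by signs $s_k$, with $+1$ for true. Put $g_m=0$ and $g_{k-1}=s_k(g_k+2^{-k})$. By downward induction, $|g_k|\le2^{-k}-2^{-m}$. Hence $s_kg_{k-1}\ge2^{-m}$ and $g_k=|g_{k-1}|-2^{-k}$. So $Z=0$, $P_k=g_k$, $M_k=-g_k$ is a solution.

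(ii) Adding the two displayed inequalities shows that $P_k+M_k\le P+M$ for all $k$. If $P+M-2Z<2^{1-m}$, then at most one of $P_k$ and $M_k$ reaches $Z+2^{-m}$. Making the literals that reach it true satisfies the formula.

(iii) Take $Z=0$ and $P_k=M_k=2^{-k}$.

Finally, divide all constants by $6$ and map solutions by $x\mapsto(x+1)/6$. The solutions in (i) and (iii) become small, and the gap in (ii) becomes $\eta$. ∎

In the construction of Lemma 4, let $g$ be the smallest gap between points, and put
$$D=H+1+2/g,\qquad K=\lceil3D\rceil.$$
Every contract built in Lemma 4(b) has its payments in $[-D,D]$.

*Proof of Theorem 3(b).* Apply Lemma 4 to the system of Lemma 5, appending $M,Z,P$ in positions $N-2,N-1,N$. Add a third outcome $*$, which has probability zero at all existing points, and let $\delta_*$ be its point mass. For $k=0,1,2$, define
$$X_k=\Big(1-\frac kK\Big)R(N,0)+\frac kK\,\delta_*,$$
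and give $X_k$ height $N-k$. Wire $X_1$ to $R(N-1,1)$, and wire $X_2$ to $R(N-2,1)$.

Add one more signal, of probability $1-\xi$, after which every action is acceptable and leads to $\delta_*$. The other signals share probability $\xi$ equally.

By Lemma 4(a) and the new wires, every complying menu gives a solution with
$$G(X_0)=N+P,\qquad G(X_1)=N-1+Z,\qquad G(X_2)=N-2+M.\tag{5}$$

**Unsatisfiable formulas.** Let $G$ comply and have limited liability. The contract that is optimal at $X_0$ pays at least zero on $*$, so $G(X_1)\ge(1-1/K)G(X_0)$. Convexity gives $G(X_2)\le(1-2/K)G(X_0)+(2/K)G(\delta_*)$. By (5),
$$\eta\ \le\ P+M-2Z\ =\ G(X_0)+G(X_2)-2G(X_1)\ \le\ \frac2K\,G(\delta_*).$$
So $\mathrm{OPT}(F)\ge(1-\xi)K\eta/2$.

**Satisfiable formulas.** Take the menu of Lemma 4(b) for a small solution with $P+M=2Z$. Add a constant to all its payments so that
$$G(X_0)=K(1+P-Z)\in[2K/3,\,4K/3].$$
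The payments now lie in $[0,2K]$. All offsets have moved by the same constant, so their differences are unchanged.

Let every contract pay zero on $*$. Then $G(X_k)=G(X_0)-k(1+P-Z)$. Since $P+M=2Z$, this is (5) for the new offsets, so the menu complies. It elicits $F$ by (F2) and the presence of a costless action. Thus $\mathrm{OPT}(F)\le2K\xi$.

**The gap.** With $\xi=2^{-b}$, the two bounds differ by a factor of at least $\eta\,2^{b-3}$. The input length $\ell$ is at most $b$ times a polynomial in the size of the formula. Taking $b$ to be a large enough polynomial makes the factor exceed $2^{\ell^{1-\epsilon}}$. Appendix A checks that the mandate is elicitable for every formula. ∎

The proof of part (a) is similar and also appears in Appendix A.

## 6 Future Work

With unrestricted $\Omega$, Min's moves are the vertices of a polytope given by linear constraints. We do not know whether that case reduces to SSG. Our wires rely on the agent being indifferent, so the complexity of eliciting a mandate strictly is a separate question.

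For two outcomes we have shown only that the exact minimum payment is hard, and we leave its approximability open. Finally, Proposition 2 says when lotteries can enforce a mandate but not what they cost. It would be interesting to find an analogue of the largest menu for them.

## A Omitted Proofs

*Elicitability in Theorem 3(b).* Take the solution of Lemma 5(iii) and its menu from Lemma 4(b). Let $y_0,y_1,y_2$ be the values required by (5). They form a convex sequence, because $P+M\ge2Z$.

Consider the affine function of $k$ through $(0,y_0)$ and $(1,y_1)$, and the one through $(1,y_1)$ and $(2,y_2)$. Both are at most $y_k$ at $k=0,1,2$. Each is the expected payment at the points $X_k$ of a new contract. To obtain it, take the contract that is optimal at $X_0$, lower it by a nonnegative constant to match at $k=0$, and choose the payment on $*$ to match the slope.

Add these two contracts, and give the original contracts a sufficiently negative payment on $*$. Then $G$ is unchanged at the original points, and (5) holds. So the menu complies, and $F$ is elicitable by (F1) and (F2). ∎

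*Proof of Theorem 3(a).* Apply Lemma 4 to the system of Lemma 5, appending $P,M,Z,Z$ in the last four positions. Compute $D$ and $K$ as in Section 5. Then move $R_H$ so that $R_{H-1}=(1-1/K)R_H$. The last gap becomes at most $1/(K-1)\le g$, so it only shrinks, and Lemma 4 remains valid.

Add two signals, each of probability $(1-\xi)/2$, after which every action is acceptable. All actions lead to $R(N-3,0)$ after the first and to $R(N-2,0)$ after the second. The other signals share probability $\xi$ equally. The mandate is elicitable by Lemma 5(iii), Lemma 4(b) and (F2).

Under a complying menu, the average payment after the two new signals is $N-\frac52+\frac12(P+M)$. Put $V=N-\frac52+K-H$.

Suppose the formula is unsatisfiable, and let $G$ comply and have limited liability. Then $G(R_H)-G(R_{H-1})=1$ and $G(R_{H-1})\ge(1-1/K)G(R_H)$. So $G(R_H)\ge K$, which means $Z\ge K-H$. By Lemma 5(ii),
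$$\mathrm{OPT}(F)\ge(1-\xi)(V+\eta/2).$$

Suppose the formula is satisfiable. Take the menu for a small solution with $P+M=2Z$, and add a constant so that $G(R_H)=K$. Its last piece is $p\mapsto Kp/R_H$, which has limited liability. The other pieces do too, because the added constant is at least $K-D\ge D$. The expected payment after any signal is at most $K+1$. Hence
$$\mathrm{OPT}(F)\le(1-\xi)V+\xi(K+1).$$
Taking $\xi=\eta/(4K+4)$ separates the two cases. ∎
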